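# Depth-Free Complexity of Clipped Critics, with Applications to GANs and Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein and Relaxed Wasserstein (RW) GANs replace a transport cost by a supremum over neural networks with clipped weights. We determine the sample complexity of this supremum when the size of the network is unrestricted. Our main theorem states that ReLU networks of path norm at most one, of any depth, width and connectivity, have Rademacher complexity at most $17\sqrt{\log(2d+2)/n}$ on $[-1,1]^d$. Likewise, bias-free networks whose layers have Frobenius norm at most one have the complexity of linear functions, up to a universal constant, on every sample. Earlier bounds either grow like the square root of the depth or decay like $n^{-1/4}$. For fully connected networks we also allow arbitrary biases, at the cost of a factor $\log n$. It follows that clipped critics, symmetric or asymmetric, generalize at the parametric rate however large they are, and that in high dimension they stay polynomially weaker than the Wasserstein and RW divergences. We derive size-independent guarantees for GANs, and ambiguity sets of radius $O(n^{-1/2})$ for distributionally robust optimization (DRO).

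## 1 Introduction

A generative adversarial network (GAN) minimizes the divergence that its critic is able to compute, which may differ from the divergence that motivated it. In Wasserstein GANs (Arjovsky et al., 2017), the Lipschitz constraint on the critic is enforced by clipping every parameter to a small interval. Gulrajani et al. (2017) use a gradient penalty instead. Guo et al. (2018) introduce the RW divergence, a transport cost built on a Bregman divergence, and train with an asymmetric clipping interval. Their experiments suggest that well-chosen clipping can compete with the gradient penalty.

There is a statistical question behind this suggestion. In high dimension $d$, an empirical distribution converges at rate $n^{-1/d}$ in the Wasserstein divergence and at rate $n^{-2/d}$ in a smooth RW divergence. A fixed critic sees the rate $n^{-1/2}$ (Arora et al., 2017; Biau et al., 2021). Which rate does a clipped critic see when its size is unrestricted? Norm-constrained ReLU networks are known to miss some Lipschitz functions (Huster et al., 2018; Petzka et al., 2018; Anil et al., 2019), but this does not tell us the rate.

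The obstacle is the dependence of norm-based complexity bounds on the depth $L$. Neyshabur et al. (2015) bound the Rademacher complexity of normalized ReLU networks by a multiple of $2^L/\sqrt n$, and observe that the depth factor disappears for odd activations. Golowich et al. (2018) reduce this to $\sqrt{L/n}$. They also give a depth-free bound under Frobenius constraints, of order $n^{-1/4}$ up to logarithms. The factor $\sqrt L$ remains in the path-norm bounds of Barron and Klusowski (2019) and Gonon et al. (2024), and in the analysis of neural distances by Ji and Liang (2018). Sellke (2024) improves it under additional spectral constraints, with the same worst case. To our knowledge, it has been open whether the rate $n^{-1/2}$ holds with no dependence on the depth.

In this paper, we show that it does. Closing a symmetric class under averaging, negation and ReLU, any number of times, multiplies its complexity by at most a constant and adds only a term controlled by its envelope (Theorem 3.3). This gives depth-free bounds of optimal order in $n$ for the path norm and the Frobenius norm (Corollaries 3.3.1 and 3.3.2).

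The proof makes the network deeper. We write ReLU as a composition of many contractions, each of which is odd up to a small shift, so that each costs only the size of its shift (Lemma 3.1). A conservation law shows that the total shift needed along a random path through the network has mean at most one, whatever the depth (Lemma 3.2).

The path norm counts biases. For fully connected networks, a second argument removes them from the bound (Theorem 3.5). It shows that after logarithmically many layers the hidden representation has the covering numbers of a set of dimension $3/2$ (Lemma 3.4).

We then return to clipping. Up to a constant factor, we identify the strongest divergence that clipped critics with large fan-in can compute, and we find its sample complexity (Theorem 3.6). We compare it with the Wasserstein and RW divergences (Theorem 3.7). As applications, we obtain guarantees for GANs that hold for all such critics simultaneously, and ambiguity sets for DRO that are valid for losses of any depth.

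Section 2 collects definitions. Section 3 proves the complexity bounds and their consequences for clipping. Sections 4.1 and 4.2 treat GANs and DRO, and Section 5 describes what remains open.

## 2 Background

### 2.1 Notations

We write $z_+=\max(z,0)$ and $z_-=(-z)_+$. These operations, and inequalities between vectors, are understood coordinatewise. The Frobenius norm is $\|\cdot\|_F$. The letter $C$ denotes a universal constant unless a dependence is indicated. The true distribution is $\mathbb P_r$, and $\mathbb P_n$ is the empirical distribution of $n$ independent draws from it. All distributions are supported on $\mathcal X=[-1,1]^d$.

Let $\xi_1,\dots,\xi_n$ be independent symmetric random variables of variance one. For a bounded set $T\subset\mathbb R^n$, put
$$R(T)=\mathbb E\sup_{z\in T}\langle\xi,z\rangle .$$
Given points $x_1,\dots,x_n$, we identify a function $f$ with the vector $(f(x_i))_{i\le n}$. The Rademacher complexity $\mathfrak R_n(\mathcal F)$ is $R(\mathcal F)/n$ when the $\xi_i$ are uniform signs.

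We use symmetrization, the sub-Gaussian maximal inequality, the Efron–Stein and bounded differences inequalities, Sudakov's minoration and the Sudakov–Fernique comparison in their standard forms (Ledoux and Talagrand, 1991; Boucheron et al., 2013).

### 2.2 Wasserstein and RW Divergences

**Definition 2.1.** Let $\Pi(\mathbb P,\mathbb Q)$ be the set of couplings of $\mathbb P$ and $\mathbb Q$, and let $\phi$ be strictly convex and differentiable. The Wasserstein divergence and the RW divergence of Guo et al. (2018) are
$$W_1(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int\|x-y\|_\infty\,d\pi,$$
$$W_{D_\phi}(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int\big[\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big]\,d\pi .$$

By Kantorovich duality, $W_1(\mathbb P,\mathbb Q)$ is the supremum of $\int f\,d(\mathbb P-\mathbb Q)$ over functions that are 1-Lipschitz for $\|\cdot\|_\infty$.

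### 2.3 Networks, Path Norm and Clipping

A *network* is a finite directed acyclic graph with one output unit, whose sources are the input coordinates $x^{(1)},\dots,x^{(d)}$. Every other unit computes
$$f_v=\sigma_v\Big(\sum_{u\to v}w_{uv}f_u+b_v\Big),\qquad \sigma_v(t)=\alpha_vt+(1-\alpha_v)t_+,\quad \alpha_v\in[0,1].$$
This includes ReLU, leaky ReLU, convolutions, average pooling and skip connections.

**Definition 2.2.** Set $N(v)=1$ at the inputs and $N(v)=\sum_{u\to v}|w_{uv}|N(u)+|b_v|$ elsewhere. The *path norm* of the network is the value of $N$ at the output.

**Definition 2.3.** The *ReLU hull* $H(B)$ of a set $B$ of functions or vectors is the smallest convex set that contains $B$ and is closed under $f\mapsto-f$ and $f\mapsto f_+$. We put
$$\mathcal H=H(\{\pm1,\pm x^{(1)},\dots,\pm x^{(d)}\}),\qquad W_{\rm path}(\mathbb P,\mathbb Q)=\sup_{f\in\mathcal H}\int f\,d(\mathbb P-\mathbb Q).$$

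**Remark 1.**

1. Induction over the graph gives $f_v\in N(v)\mathcal H$. Thus $\mathcal H$ contains every network of path norm at most one.
2. Every $f\in\mathcal H$ is 1-Lipschitz and bounded by one on $\mathcal X$. In particular, $W_{\rm path}\le W_1$.
3. The restriction of $H(B)$ to a sample is contained in the ReLU hull of the restriction of $B$.

**Definition 2.4.** An *architecture* has layers $0,\dots,L$, with $L\ge2$. Layer $0$ is the input, and each unit of layer $l$ reads $k_l$ units of layer $l-1$. Hidden units use ReLU, and layer $L$ is a single affine unit. A *clipped critic* has all weights and biases in $[-a,b]$, where $a,b>0$. Put $c=\max(a,b)$ and $\Lambda_l=\prod_{i=1}^l(ck_i)$, and define
$$W_{\rm clip}(\mathbb P,\mathbb Q)=\frac1{\Lambda_L}\sup_f\Big|\int f\,d(\mathbb P-\mathbb Q)\Big|,$$
where $f$ ranges over the clipped critics of the architecture. The architecture is *expanding* if $ck_l\ge2$ for $1<l<L$.

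**Remark 2.**

1. Every clipped critic is $\Lambda_L$-Lipschitz, so $W_{\rm clip}\le W_1$.
2. If $a\le b$, this normalization is exact. The critic with all weights $b$ and zero biases takes the value $0$ at the origin and $\Lambda_L$ at $\mathbf 1=(1,\dots,1)$.
3. For the usual choice $c=0.01$, fan-in at least $200$ after the first layer makes the architecture expanding.

We will need the contraction principle with an offset (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). We recall its proof.

**Lemma 2.1.** *Let $g:T\to\mathbb R$ and $z:T\to\mathbb R^n$ be bounded, and let $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then*
$$\mathbb E\sup_{t\in T}\Big[g(t)+\sum_i\xi_i\psi_i(z_i(t))\Big]\le\mathbb E\sup_{t\in T}\Big[g(t)+\sum_i\xi_iz_i(t)\Big].$$

*Proof.* Condition on $s=|\xi_1|$ and on $\xi_2,\dots,\xi_n$. Let $G(t)$ collect the terms not involving $\xi_1$. The average over the sign of $\xi_1$ is
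$$\tfrac12\sup_{t,t'}\big[G(t)+G(t')+s\big(\psi_1(z_1(t))-\psi_1(z_1(t'))\big)\big].$$
Bound the last difference by $|z_1(t)-z_1(t')|$. The absolute value can be dropped by symmetry in $t$ and $t'$, which replaces $\psi_1$ by the identity. Repeat for each coordinate. ∎

## 3 Depth-Free Complexity

### 3.1 The ReLU Hull

Fix $r\in[0,\infty)^n$ and a set $B=-B\subset\mathbb R^n$ such that $0\in B$ and $-r\le y\le r$ for all $y\in B$. For $\eta>0$, define
$$\psi(z)=z_+-(z_--\eta r)_+ .$$
This map acts coordinatewise and is 1-Lipschitz in each coordinate. It fixes nonnegative vectors. Direct calculation gives
$$\psi^{\circ k}(z)=z_+-(z_--k\eta r)_+,\qquad -\psi(z)=\psi(-z-\eta r).\tag{1}$$
By the first identity, iterating $\psi$ eventually computes ReLU. By the second, $\psi$ is odd up to a small shift.

We will attach to each vector $z$ a number $p\in[0,1]$, the weight of the part of its computation that has been left unexpanded. A set $V\subset\mathbb R^n\times[0,1]$ is *symmetric* if it is invariant under $(z,p)\mapsto(-z,p)$. For a constant $M\ge0$, put
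$$Z(V)=\mathbb E\sup_{(z,p)\in V}\big[\langle\xi,z\rangle-Mp\big],\qquad V'=\{(\pm\psi(z),p):(z,p)\in\operatorname{conv}V\}.$$

**Lemma 3.1 (Cost of One Layer).** *If $V$ is bounded and symmetric, then so is $V'$, and*
$$Z(V')\le Z(V)+\tfrac12\eta\|r\|_2 .$$

*Proof.* The first claim is immediate. By (1) and the symmetry of $\operatorname{conv}V$, every element of $V'$ has the form $(\psi(z-s\eta r),p)$ with $(z,p)\in\operatorname{conv}V$ and $s\in\{0,1\}$. Lemma 2.1, with offset $-Mp$, gives
$$Z(V')\le\mathbb E\sup_{z,p,s}\big[\langle\xi,z\rangle-Mp-s\eta\langle\xi,r\rangle\big]=Z(V)+\eta\,\mathbb E\langle\xi,r\rangle_- .$$
Finally, $\mathbb E\langle\xi,r\rangle_-=\frac12\mathbb E|\langle\xi,r\rangle|\le\frac12\|r\|_2$. ∎

A *ReLU tree* is a finite rooted tree with a vector $h_v$ at each node. At a leaf, $h_v=y_+$ for some $y\in B$. At an internal node with children $v_j$,
$$h_v=\Big(\sum_jw_jh_{v_j}\Big)_+,\qquad\sum_j|w_j|=1 .$$
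Let $\mathcal N$ be the set of root values of all ReLU trees. Every $h\in\mathcal N$ satisfies $0\le h\le r$. The set $\operatorname{conv}(\mathcal N\cup-\mathcal N)$ is closed under negation and positive parts. It contains $B/2$, because $y=y_+-(-y)_+$. Hence
$$H(B)\subset2\operatorname{conv}(\mathcal N\cup-\mathcal N).\tag{2}$$
Define
$$V_0=\{(\pm y_+,0):y\in B\}\cup\{(\pm h,1):h\in\mathcal N\},\qquad V_{m+1}=V_m' .$$

**Lemma 3.2 (Simulation).** *Let $h$ be the root value of a ReLU tree of height at most $L$. If $m\ge2/\eta+L$, then $(h,p)\in V_m$ for some $p\le1/2$.*

*Proof.* Set $A(v)=1$ at the leaves. At an internal node, set
$$A(v)=\sum_{j:\,w_j>0}w_jA(v_j),\qquad t(v)=\sum_{j:\,w_j<0}|w_j|A(v_j).$$
All node values are nonnegative, so induction gives
$$0\le h_v\le A(v)\,r,\qquad\sum_jw_jh_{v_j}\ge-t(v)\,r.\tag{3}$$

Descend from a node to a leaf at random, choosing the child $v_j$ with probability $|w_j|$. Let $T(v)$ be the expected sum of $t$ over the internal nodes visited, starting at $v$. We claim that
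$$T(v)=1-A(v).\tag{4}$$
This holds at the leaves. If it holds at the children of $v$, then
$$T(v)=t(v)+\sum_j|w_j|\big(1-A(v_j)\big)=t(v)+1-\big(A(v)+t(v)\big),$$
which proves (4). In particular $T(\text{root})\le1$, whatever the height of the tree.

On each path from the root, mark the first internal node at which the accumulated sum of $t$, including that node, exceeds $2$. Delete the descendants of the marked nodes, keeping the values $h_v$ at all remaining nodes. By (4) and Markov's inequality, the descent from the root reaches a marked node with probability at most $1/2$. Along each path of the pruned tree, the sum of $t$ over the nonterminal nodes is at most $2$.

For a node $v$ of the pruned tree, let $p(v)$ be the probability that the descent from $v$ ends at a marked node. Let $m(v)$ be the maximum, over paths from $v$ to a terminal node, of the sum of $\lfloor t/\eta\rfloor+1$ over the nonterminal nodes. We show that
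$$(h_v,p(v))\in V_m\qquad\text{for all }m\ge m(v).$$
Since $\psi(h_v)=h_v$, it suffices to treat $m=m(v)$. For terminal nodes, this is the definition of $V_0$.

For another node, let $m'=\max_jm(v_j)$. Induction and symmetry give
$$\Big(\sum_jw_jh_{v_j},\;p(v)\Big)\in\operatorname{conv}V_{m'} .$$
Apply $\psi$ exactly $k=\lfloor t(v)/\eta\rfloor+1$ times. By (1) and (3), the result is $h_v$. Hence $(h_v,p(v))\in V_{m'+k}=V_{m(v)}$. At the root, $m(v)\le2/\eta+L$ and $p(v)\le1/2$. ∎

The reading of normalized weights as transition probabilities is taken from Barron and Klusowski (2019). The two lemmas now combine, and the height of the tree disappears as $\eta\to0$.

**Theorem 3.3 (Complexity of the ReLU Hull).** *Let $B=-B\subset\mathbb R^n$ be nonempty, and suppose that $|y_i|\le r_i$ for all $y\in B$ and all $i$. Then*
$$R(H(B))\le8R(B)+6\|r\|_2 .$$

*Proof.* Adding $0$ to $B$ changes neither side. Put
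$$X=\sup_{h\in\mathcal N}|\langle\xi,h\rangle|,\qquad X_0=\sup_{y\in B}|\langle\xi,y_+\rangle|,$$
and take $M=\mathbb EX$ in the definition of $Z$. This number is finite because $\mathcal N$ is bounded.

Since $0\in B$, we have $X_0\le\sup_y\langle\xi,y_+\rangle+\sup_y\langle-\xi,y_+\rangle$. Lemma 2.1 therefore gives $\mathbb EX_0\le2R(B)$. The variable $X$ is $r_i$-Lipschitz in $\xi_i$, so $\operatorname{Var}X\le\|r\|_2^2$ by the Efron–Stein inequality. Thus
$$Z(V_0)=\mathbb E\max(X_0,X-M)\le\mathbb EX_0+\mathbb E(X-M)_+\le2R(B)+\tfrac12\|r\|_2 .$$

Let $\mathcal N_0\subset\mathcal N$ be finite, and let $L$ bound the heights of trees representing its elements. Take $m=\lceil2/\eta\rceil+L$. Lemmas 3.2 and 3.1 give
$$\mathbb E\max_{h\in\mathcal N_0}|\langle\xi,h\rangle|-\frac M2\le Z(V_m)\le2R(B)+\frac{1+m\eta}2\|r\|_2 .$$
Let $\eta\to0$, so that $m\eta\to2$. Then let $\mathcal N_0$ increase to a countable dense subset of $\mathcal N$. By monotone convergence,
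$$M/2\le2R(B)+\tfrac32\|r\|_2 .$$
Finally, $R(H(B))\le2M$ by (2). ∎

**Corollary 3.3.1 (Path Norm).** *For all $x_1,\dots,x_n\in\mathcal X$,*
$$\mathfrak R_n(\mathcal H)\le17\sqrt{\frac{\log(2d+2)}n}.$$
*For every distribution $\mathbb P$ and every $t>0$, a $t$-separated subset of $\mathcal H$ in $L^2(\mathbb P)$ has log-cardinality at most $C\log(2d+2)/t^2$.*

*Proof.* Take $B=\{\pm1,\pm x^{(j)}\}$ and $r=\mathbf 1$. For signs and for standard Gaussians, $R(B)\le\sqrt{2n\log(2d+2)}$. Theorem 3.3 gives $R(\mathcal H)\le17\sqrt{n\log(2d+2)}$ in both cases.

Suppose $K$ functions in $\mathcal H$ are $t$-separated in $L^2(\mathbb P)$. By the law of large numbers, they are $t\sqrt n/2$-separated in Euclidean norm on some sample. Sudakov's minoration gives $t\sqrt{n\log K}\le CR(\mathcal H)$ for Gaussian $\xi$. ∎

**Corollary 3.3.2 (Frobenius Norm).** *Let $L\ge2$, and let $\mathcal F$ be the class of real functions $x\mapsto W_L(W_{L-1}\cdots(W_1x)_+\cdots)_+$, with arbitrary widths and $\|W_l\|_F\le M_l$. For all $x_1,\dots,x_n\in\mathbb R^d$,*
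$$\frac S{2\sqrt2}\le\mathfrak R_n(\mathcal F)\le14S,\qquad S=\frac1n\Big(\sum_i\|x_i\|_2^2\Big)^{1/2}\prod_{l=1}^LM_l .$$

*Proof.* By homogeneity, assume $M_l=1$. Let $B$ consist of the linear functions of Euclidean norm at most one, and let $r_i=\|x_i\|_2$. Then $R(B)=\mathbb E\|\sum_i\xi_ix_i\|_2\le\|r\|_2$.

Let $N^1$ be the vector of row norms of $W_1$, and put $N^l=|W_l|N^{l-1}$, with entrywise absolute values. Unit $j$ of layer $l$ belongs to $N^l_jH(B)$, and $\|N^l\|_2\le1$. Hence $\mathcal F\subset H(B)$, and Theorem 3.3 gives the upper bound.

The class $\mathcal F$ contains $\pm y_+$ for all $y\in B$, so $R(B)\le2R(\mathcal F)$. The Khintchine–Kahane inequality $R(B)\ge\|r\|_2/\sqrt2$ (Latała and Oleszkiewicz, 1994) gives the lower bound. ∎

### 3.2 Arbitrary Biases

In this subsection, inputs lie in the Euclidean unit ball $\mathbb B$, and
$$h^0(x)=x,\qquad h^l(x)=(W_lh^{l-1}(x)+b_l)_+,\qquad f(x)=W_L\big(h^{L-1}(x)-h^{L-1}(0)\big).$$
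Let $\mathcal F_{\rm bias}$ be the class of all such real functions with $\|W_l\|_F\le1$. The depth, widths and biases are arbitrary.

Put $\delta_l(x,y)=\|h^l(x)-h^l(y)\|_2$. Let $v_l$ be a leading right singular unit vector of $W_{l+1}$, and put $u_l(x)=\langle v_l,h^l(x)-h^l(0)\rangle$. The first two singular values of $W_{l+1}$ are at most $1$ and $1/\sqrt2$. Hence
$$\delta_{l+1}(x,y)^2\le\tfrac12\delta_l(x,y)^2+\tfrac12|u_l(x)-u_l(y)|^2\le\delta_l(x,y)^2.\tag{5}$$

Golowich et al. (2018) obtain their $n^{-1/4}$ bound from a single layer that is close to rank one. We use (5) at every scale, in the spirit of dimension bounds for attractors (Douady and Oesterlé, 1980).

**Lemma 3.4 (Collapse of the Representation).** *There is a universal integer $m_0$ such that, whenever $jm_0\le L-1$, the ball $\mathbb B$ is covered by at most $64^j$ sets of $\delta_{jm_0}$-diameter at most $2\cdot16^{-j}$.*

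*Proof.* Let $S\subset\mathbb B$ have $\delta_l$-diameter at most $\rho$. Suppose that $65$ points of $S$ are pairwise more than $\rho/32$ apart in $\delta_{l+m_0}$. Their mutual distances then lie in $(\rho/32,\rho]$ at every layer from $l$ to $l+m_0$.

For $l\le i<l+m_0$, their values under $u_i$ lie in an interval of length $\rho$. Two of these values differ by at most $\rho/64$. By (5), the squared distance of that pair is multiplied by at most $5/8$ at the next layer, and no distance increases. The product of all $\binom{65}2=2080$ squared distances is therefore multiplied by at most $(5/8)^{m_0}$ in total. This is impossible if $(5/8)^{m_0}\le32^{-4160}$.

For such $m_0$, a maximal separated subset of $S$ has at most $64$ points. It yields a cover of $S$ by at most $64$ sets of $\delta_{l+m_0}$-diameter at most $\rho/16$. Iterate, starting from $S=\mathbb B$ and $\rho=2$. ∎

**Theorem 3.5 (Arbitrary Biases).** *For all $x_1,\dots,x_n\in\mathbb B$,*
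$$\mathfrak R_n(\mathcal F_{\rm bias})\le\frac{C\log(2n)}{\sqrt n}.$$

*Proof.* Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so we take $\xi$ Gaussian. Put
$$s_j=16^{-j},\qquad J=\lceil\log_{256}(2n)\rceil,\qquad k_0=Jm_0,\qquad k=k_0+8J .$$
We may assume $L>k$. Indeed, the output can be turned into a hidden unit with a large bias and followed by a weight equal to one, without changing $f$.

*Step 1: the first $k$ layers.* Let $B$ consist of the constants $\pm1$ and the linear functions of norm at most one. Then $R(B)\le2\sqrt n$, so $R(H(B))\le22\sqrt n$ by Theorem 3.3.

A coordinate of $h^l(x)-h^l(0)$ has the form $(z+t)_+-t_+$. Here $t$ is a constant, $z=\langle w,h^{l-1}(x)-h^{l-1}(0)\rangle$, and $w$ is a row of $W_l$. Since $|z|\le\|w\|_2$, truncating $t$ to $[-\|w\|_2,\|w\|_2]$ does not change this expression. Thus, in the recursion for $N^l$ in Corollary 3.3.2, the constants add a vector of norm at most $2$ at each layer. It follows that
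$$u_l\in(2k+1)H(B)\qquad(1\le l\le k).\tag{6}$$

*Step 2: reduction to $8J$ features.* Put $U=(2^{-(k-l)/2}u_l)_{k_0\le l<k}$. This map takes values in the unit ball of $\mathbb R^{8J}$. Both $U$ and $f$ are 1-Lipschitz for $\delta_{k_0}$. Iterating (5) also gives
$$|f(x)-f(y)|\le\delta_k(x,y)\le\|U(x)-U(y)\|_2+2s_J.\tag{7}$$

For $1\le j\le J$, Lemma 3.4 provides a $2s_j$-net of $(\mathbb B,\delta_{k_0})$ with at most $64^j$ points. For each net point $y$, round $U(y)$ and $f(y)$ to points $z_y$ and $t_y$ in fixed $s_j$-nets of the unit balls of $\mathbb R^{8J}$ and $\mathbb R$. Define the 1-Lipschitz function
$$g_j(z)=\min_y\big(t_y+\|z-z_y\|_2\big).$$
Inequality (7) gives $g_j(U(x))\ge f(x)-4s_j$. Choosing a net point within $2s_j$ of $x$ gives $g_j(U(x))\le f(x)+6s_j$. Therefore
$$|g_j\circ U-f|\le6s_j.\tag{8}$$
The function $g_j$ belongs to a finite family $\mathcal G_j$, independent of the network, with
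$$\log|\mathcal G_j|\le64^j(8J+1)\log(3/s_j)\le CJj\,64^j .$$

*Step 3: comparison.* For $\gamma=(g_1,\dots,g_J)$, put $\Psi_0=0$ and
$$\Psi_j=\operatorname{median}\big(\Psi_{j-1}-7s_{j-1},\;g_j,\;\Psi_{j-1}+7s_{j-1}\big),\qquad\Psi_\gamma=\Psi_J .$$
The function $\Psi_\gamma$ is 1-Lipschitz. By (8) and $|f|\le1$, we have $\Psi_j=g_j$ on $U(\mathbb B)$ for each $j$. Hence $|\Psi_\gamma\circ U-f|\le6/\sqrt n$. If $\gamma$ and $\gamma'$ first differ at index $j$, then on all of $\mathbb R^{8J}$,
$$|\Psi_\gamma-\Psi_{\gamma'}|\le14\sum_{i\ge j}s_{i-1}\le15s_{j-1}.$$

Consider two Gaussian processes, indexed by the pairs $(\gamma,U)$ arising from networks:
$$X_{\gamma,U}=\sum_i\xi_i\Psi_\gamma(U(x_i)),\qquad Y_{\gamma,U}=\sqrt2\sum_i\langle\xi'_i,U(x_i)\rangle+15\sqrt n\sum_{j=1}^Js_{j-1}\zeta_{g_1,\dots,g_j}.$$
Here the vectors $\xi_i'\in\mathbb R^{8J}$ and the scalars $\zeta$ are independent and standard Gaussian. If $\gamma$ and $\gamma'$ first differ at $j$, then
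$$\mathbb E(X_{\gamma,U}-X_{\gamma',U'})^2\le2\sum_i\|U(x_i)-U'(x_i)\|_2^2+2n(15s_{j-1})^2\le\mathbb E(Y_{\gamma,U}-Y_{\gamma',U'})^2 .$$
If $\gamma=\gamma'$, the same holds without the term in $s_{j-1}$. The Sudakov–Fernique inequality, (6) and the maximal inequality give
$$\mathbb E\sup X\le\mathbb E\sup Y\le Ck\sqrt n+C\sqrt n\sum_{j\ge1}16^{-j}\sqrt{Jj\,64^j}\le CJ\sqrt n .$$
Replacing $\Psi_\gamma\circ U$ by $f$ costs at most $6\sqrt n$. ∎

### 3.3 The Divergence Computed by Clipping

**Theorem 3.6 (Sample Complexity of Clipped Critics).**

1. *For every architecture and clipping interval,*
$$W_{\rm clip}\le\Big(1+\sum_{l=1}^{L-1}\frac c{\Lambda_l}\Big)W_{\rm path}.$$
*For expanding architectures, $W_{\rm clip}\le3W_{\rm path}$. Conversely, if $a=b$, the supremum of $W_{\rm clip}$ over expanding architectures is at least $W_{\rm path}/2$.*

2. *For every $\mathbb P_r$,*
$$\mathbb E\,W_{\rm path}(\mathbb P_n,\mathbb P_r)\le34\sqrt{\frac{\log(2d+2)}n}.$$

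3. *For every fully connected architecture, expanding or not, every interval and every $\mathbb P_r$,*
$$\mathbb E\,W_{\rm clip}(\mathbb P_n,\mathbb P_r)\le\frac{C\log(2n)}{\sqrt n}.$$
*This holds even if the biases are not clipped.*

4. *If $a\le b$ and $\mathbb P_r$ is uniform on $\{0,\mathbf 1\}$, then $\mathbb E\,W_{\rm clip}(\mathbb P_n,\mathbb P_r)\ge1/\sqrt{8n}$ for every architecture.*

*Proof.* For part 1, the output bias can be set to zero. Let $N_l$ be the largest value of $N(v)$ in layer $l$. Then $N_l\le ck_lN_{l-1}+c$, and the last term is absent for $l=L$. Divide by $\Lambda_l$, sum over $l$, and use Remark 1. In the expanding case, $\sum_{l<L}c/\Lambda_l\le2/k_1\le2$.

For the converse, (2) also holds for functions on $\mathcal X$. It therefore suffices to approximate uniformly, by normalized critics, the root value of any ReLU tree with leaves among $0$, $1$ and $(\pm x^{(j)})_+$. Approximate its weights by multiples of $1/k$, with $k\ge2/c$ large, keeping $\sum_j|w_j|=1$. Duplicate subtrees so that every internal node has $k$ children, with weights $\pm1/k$. Bring all leaves to the same depth by writing a leaf as the positive part of the average of $k$ copies of itself.

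Now compute $c$ times each leaf in a first layer of fan-in one. Multiply the other weights by $ck$, and add an output unit with weight $c$. The result is a clipped critic on an expanding architecture, equal to $\Lambda_L$ times the root value.

Part 2 follows from Corollary 3.3.1 and symmetrization.

For part 3, let the widths be $m_0'=d,m_1',\dots,m_L'=1$, so that $k_l=m_{l-1}'$. We have $\|x\|_2\le\sqrt d$ and $\|W_l\|_F\le c\sqrt{m_l'm_{l-1}'}$. The product of these bounds is exactly $\Lambda_L$. By homogeneity, the function $x\mapsto(f(\sqrt d\,x)-f(0))/\Lambda_L$ belongs to $\mathcal F_{\rm bias}$. Apply Theorem 3.5 and symmetrization.

For part 4, Remark 2 gives $W_{\rm clip}(\mathbb P_n,\mathbb P_r)\ge|\mathbb P_n(\{\mathbf 1\})-1/2|$. The right side is distributed as $|\sum_i\xi_i|/(2n)$ for uniform signs $\xi_i$. Its mean is at least $1/\sqrt{8n}$ by Khintchine's inequality. ∎

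**Remark 3.** The upper bounds in part 1 use only the path norm. They remain valid with leaky ReLU, weight sharing and zero padding.

The next result shows that depth can do little to close the gap to optimal transport. Its first part is the usual Fourier argument for shallow networks, included for comparison; see Bach (2017) for finer shallow estimates.

**Theorem 3.7 (Comparison with Transport).**

1. *If $a\le b$ and the first layer is fully connected, then $W_1\le K\,W_{\rm clip}^{2/(d+4)}$, where $K$ depends only on $d$ and $b/a$.*

2. *Let $\mathbb P$ have a bounded density, and let $\phi$ be strongly convex. There are distributions $\mathbb Q_n$ and a constant $\kappa>0$ such that, for every $n$,*
$$W_{\rm path}(\mathbb P,\mathbb Q_n)\le34\sqrt{\frac{\log(2d+2)}n},\qquad W_1(\mathbb P,\mathbb Q_n)\ge\kappa n^{-1/d},\qquad W_{D_\phi}(\mathbb P,\mathbb Q_n)\ge\kappa n^{-2/d}.$$
*Consequently, let $\overline W$ be the supremum of $W_{\rm clip}$ over all intervals and expanding architectures. No inequality $W_1\le K\overline W^{\,s}$ holds with $s>2/d$, and no inequality $W_{D_\phi}\le K\overline W^{\,s}$ holds with $s>4/d$.*

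*Proof.* For part 1, put $\Delta=(bd/a)W_{\rm clip}(\mathbb P,\mathbb Q)$. Make all first-layer units equal, and give the later layers weights $b$ and zero biases. This shows that
$$\Big|\int(\langle w,x\rangle-t)_+\,d(\mathbb P-\mathbb Q)\Big|\le\Delta\qquad(\|w\|_1\le1,\ |t|\le1).$$
For $g\in C^2[-1,1]$, we have $g(s)=g(-1)+g'(-1)(s+1)_++\int_{-1}^1g''(t)(s-t)_+\,dt$. It follows that
$$\Big|\int e^{i\langle\omega,x\rangle}\,d(\mathbb P-\mathbb Q)\Big|\le3\|\omega\|_1^2\,\Delta\qquad(\|\omega\|_1\ge1).$$

Extend a 1-Lipschitz function $f$ by reflections to a 4-periodic function, with frequencies in $(\pi/2)\mathbb Z^d$. Fix a Schwartz kernel of integral one whose Fourier transform is bounded by one and supported in the unit ball. Convolution with this kernel at scale $1/\Omega$ changes $f$ uniformly by at most $C_d/\Omega$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\sum_{\|\omega\|_2\le\Omega}|\hat f(\omega)|\,\|\omega\|_1^2\le C_d\,\Omega^{1+d/2}.$$
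Thus $W_1(\mathbb P,\mathbb Q)\le C_d(\Omega^{-1}+\Omega^{1+d/2}\Delta)$ for every $\Omega>0$. Optimize over $\Omega$.

For part 2, Theorem 3.6 provides an empirical distribution $\mathbb Q_n$ satisfying the first inequality. Let $M$ bound the density of $\mathbb P$, and put $\rho=\frac12(2nM)^{-1/d}$. The $\|\cdot\|_\infty$-balls of radius $\rho$ around the atoms of $\mathbb Q_n$ have total $\mathbb P$-mass at most $1/2$. Every coupling therefore moves at least half of the mass by at least $\rho$. This gives both lower bounds, since the Bregman divergence of a strongly convex function dominates a multiple of the squared distance. The last claim follows from $\overline W\le3W_{\rm path}$ by letting $n\to\infty$. ∎

## 4 Applications

For $q\in(0,1)$, put
$$\rho_n=\frac{34\sqrt{\log(2d+2)}+\sqrt{2\log(1/q)}}{\sqrt n}.$$
Changing one observation changes $W_{\rm path}(\mathbb P_n,\mathbb P_r)$ by at most $2/n$. By Theorem 3.6 and the bounded differences inequality, with probability at least $1-q$,
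$$W_{\rm path}(\mathbb P_n,\mathbb P_r)\le\rho_n.\tag{9}$$

### 4.1 GANs

The critic steps of Arjovsky et al. (2017) and Guo et al. (2018) both maximize a difference of expectations over a clipped class. For critics as in Definition 2.4 and Remark 3, the single event (9) controls all expanding architectures. The architecture may therefore be chosen after seeing the data.

**Proposition 1.** *On the event (9), the following holds for every clipping interval, every expanding architecture and every family of generators $\{\mathbb P_\theta\}$. If $\hat\theta$ minimizes $W_{\rm clip}(\mathbb P_n,\mathbb P_\theta)$ up to an error $\epsilon$, then*
$$W_{\rm clip}(\mathbb P_r,\mathbb P_{\hat\theta})\le\inf_\theta W_{\rm clip}(\mathbb P_r,\mathbb P_\theta)+6\rho_n+\epsilon .$$

*Proof.* We have $W_{\rm clip}(\mathbb P_n,\mathbb P_r)\le3\rho_n$. Apply the triangle inequality twice. ∎

The same bound limits the diversity that a critic can enforce.

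**Proposition 2.** *For every $\mathbb P_r$ and $t>0$, there is a distribution $\mathbb Q$ with at most $\lceil102^2\log(2d+2)/t^2\rceil$ atoms such that $W_{\rm clip}(\mathbb P_r,\mathbb Q)\le t$ for all clipping intervals and all expanding architectures simultaneously.*

*Proof.* By Theorem 3.6, some empirical distribution of this size satisfies $W_{\rm path}(\mathbb P_r,\mathbb Q)\le t/3$. ∎

Arora et al. (2017) prove a statement of this kind in which the number of atoms grows with the number of parameters of the critic. Their bound leaves room for a larger critic to force a more diverse generator. For the normalized clipped loss, Proposition 2 puts a ceiling on this effect.

These results also bear on the comparison with the gradient penalty, which targets the full Lipschitz class and hence $W_1$. By Theorem 3.7, for $d\ge3$ no choice of interval or expanding architecture recovers its sensitivity to fine structure. For $d\ge5$, the same is true of strongly convex RW divergences. These statements concern the objective being minimized, and are compatible with the faster training reported by Guo et al. (2018).

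### 4.2 Robust Optimization

Suppose $\mathbb P_r$ has a bounded density. By the proof of Theorem 3.7, a Wasserstein ball around $\mathbb P_n$ needs radius at least of order $n^{-1/d}$ to contain $\mathbb P_r$. A strongly convex RW ball needs radius at least of order $n^{-2/d}$. In contrast, the ambiguity set
$$\mathcal U_n=\{\mathbb Q:W_{\rm path}(\mathbb Q,\mathbb P_n)\le\rho_n\}$$
contains $\mathbb P_r$ with probability at least $1-q$, and it controls losses of every depth.

**Proposition 3.** *Let $\{\ell_\theta\}$ be any family of losses computed by networks with path norms $N_\theta$. On the event (9), for every $\theta$,*
$$\mathbb E_{\mathbb P_r}\ell_\theta\le\sup_{\mathbb Q\in\mathcal U_n}\mathbb E_{\mathbb Q}\ell_\theta\le\mathbb E_{\mathbb P_n}\ell_\theta+\rho_nN_\theta\le\mathbb E_{\mathbb P_r}\ell_\theta+2\rho_nN_\theta .$$
*In particular, a minimizer $\hat\theta$ of either middle expression satisfies*
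$$\mathbb E_{\mathbb P_r}\ell_{\hat\theta}\le\inf_\theta\big[\mathbb E_{\mathbb P_r}\ell_\theta+2\rho_nN_\theta\big].$$

*Proof.* The first inequality holds because $\mathbb P_r\in\mathcal U_n$. The other two hold because $\ell_\theta\in N_\theta\mathcal H$. The last statement follows by minimizing over $\theta$. ∎

**Example 1.** In the newsvendor problem with features $x$, demand $y$ and ordering rule $f$, the loss is $c_1(f(x)-y)_++c_2(y-f(x))_+$, with $c_1,c_2>0$. If $f$ has path norm $N$, the loss has path norm at most $(c_1+c_2)(N+1)$. For data $(x,y)\in\mathcal X$, Proposition 3 gives an $n^{-1/2}$ oracle inequality over ordering rules of all depths and widths, with no penalty for selecting the architecture.

## 5 Conclusion

Under path-norm or Frobenius constraints, ReLU networks attain the rate $n^{-1/2}$ with no dependence on depth. Clipped critics on expanding architectures inherit this rate. In high dimension, this gives them generalization guarantees independent of their size, and it also keeps them polynomially weaker than the Wasserstein and RW divergences.

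Several questions remain. We do not know whether the logarithm in Theorem 3.5 is necessary, or whether biases can be dropped from the path norm for arbitrary connectivity. The best exponent in the comparison with $W_1$ is only located between $2/(d+4)$ and $2/d$. Max-pooling and batch normalization are not covered by our arguments.
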